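# Global Robustness for Nonconcave General Utilities: A Sharp Threshold for Feature Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust general-utility reinforcement learning (RL) minimizes the worst case of a utility over an ambiguity set of parameters. If the utility is not concave in the parameter, as happens under feature drift, existing theory gives only stationarity under a Minty condition. We determine what can be guaranteed globally for **matrix-quadratic utilities**, a class that contains exploration under feature drift and utilities with arbitrary quadratic dependence on the parameter. For an $\ell_p$ ambiguity set with $2\le p<\infty$, let $\kappa^\star$ be the ratio of the $L_p$ and $L_{p/(p-1)}$ norms of a standard Gaussian. For every $\kappa>\kappa^\star$, a model-free polynomial-time algorithm finds a policy whose worst-case cost at radius $r$ is at most the optimal worst-case cost at radius $\kappa r$, plus $\varepsilon$. For every $\kappa<\kappa^\star$, no polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Euclidean balls $\kappa=1$ is attained, which gives global optimality. The algorithm needs neither concavity nor a Minty condition.

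## 1 Introduction

Many RL objectives are nonlinear functions of the occupancy measure, including exploration (Hazan et al. 2019; Zhang et al. 2020) and experimental design (Mutný et al. 2023). When the utility is fixed and convex, globally optimal policies can be learned efficiently (Zahavy et al. 2021).

The utility used at deployment, however, may differ from the one used in training. Liu et al. (2026) model this by the problem $\min_\pi\max_{\xi\in\Xi}f_\xi(\lambda_\pi)$, with $\ell_p$ balls as the main ambiguity sets. They observe that drifting features make the exploration utility nonconcave in $\xi$. For the nonconcave regime, they prove convergence to first-order stationarity under a Minty condition. Stationarity does not control the worst case: a stationary policy can lose all coverage of a feature direction under an arbitrarily small drift (Proposition 1). This leaves open how much actual robustness an efficient algorithm can deliver.

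### 1.1 Main Contribution

We answer this question for a class of nonconcave utilities that includes their feature-drift example. As is customary in robust optimization, we measure approximation by a factor $\kappa$ on the radius of the ambiguity set, and allow only an additive $\varepsilon$ in the value. We identify the *exact threshold* for $\kappa$ (Theorem 1).

| Ambiguity set for the drift matrix | Threshold |
|---|---|
| Frobenius ball | $1$, attained |
| A separate Euclidean ball for each feature | $\sqrt{\pi/2}$ |
| Entrywise $\ell_p$ ball, $2<p<\infty$ | Gaussian moment ratio, about $1.51$ for $p=4$ |
| Entrywise $\ell_\infty$ ball | No constant is achievable |

First, we give an *algorithm with a global guarantee*. The Euclidean case follows from the S-lemma. In general, known roundings of the semidefinite relaxation each have a defect. Gaussian rounding has the right constant but does not preserve an indefinite objective. Sign rounding preserves the objective but has a worse constant, and this loss can be inherent in the relaxation. We overcome it with a search of constant size for a feasible matrix that has only one large eigenvalue in a suitable geometry. On such a matrix, Gaussian rounding concentrates, and its remaining error can be repaired (Theorem 2). Combining this adversary with natural policy gradient steps gives the policy (Theorem 3).

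Second, we prove *matching hardness* (Theorem 4). It concerns finding a policy, not just evaluating one. It holds for the feature-drift example with known dynamics and a single binary decision.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminary

**Notations.** We write $\|\cdot\|_p$ for the $\ell_p$ norm and $p'$ for the conjugate exponent. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle A,Z\rangle=\operatorname{tr}(A^\top Z)$. For a standard Gaussian $G$, let $\mu_\nu=(\mathbb E|G|^\nu)^{1/\nu}$. Vectors in $\mathbb R^{d+n}$ are split as $x=(v,u)$, and $Z_{vv},Z_{uu}$ are the corresponding blocks of a matrix $Z$.

**RL with General Utility.** Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, discount $\gamma\in(0,1)$ and a fixed initial distribution. A policy $\pi$ has occupancy measure
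$$\lambda_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).$$
Utilities are costs to be minimized. The learner can simulate trajectories from the initial distribution or from a chosen state-action pair.

## 3 Globally Robust General Utility RL

### 3.1 Problem Formulation

The uncertain parameter is a matrix $\xi\in\mathbb R^{d\times n}$ with rows $\xi_i$. For fixed exponents $p,q\in[2,\infty]$, rational if finite, the ambiguity set is
$$\Xi_r=\big\{\xi:\ \big\|(\|\xi_1\|_p,\dots,\|\xi_d\|_p)\big\|_q\le r\big\}.$$
Taking $q=p$ gives the entrywise $\ell_p$ ball. Taking $q=\infty$ constrains each row separately.

A utility is **matrix-quadratic** if
$$f_\xi(\lambda)=\operatorname{eig}_{\max}\big([I,\xi]\,Q(\lambda)\,[I,\xi]^\top\big)$$
for a symmetric, possibly indefinite, matrix $Q(\lambda)$ of order $d+n$. Define the robust envelope and its optimum by
$$\Gamma_r(\lambda)=\max_{\xi\in\Xi_r}f_\xi(\lambda),\qquad \Gamma_r^\star=\min_\pi\Gamma_r(\lambda_\pi).$$
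For $\kappa\ge1$, a policy is **$(\kappa,\varepsilon)$-robust** if
$$\Gamma_r(\lambda_\pi)\le\Gamma^\star_{\kappa r}+\varepsilon .$$
Such a policy meets, at radius $r$ and up to $\varepsilon$, every performance target that any policy can meet at radius $\kappa r$. The case $\kappa=1$ is global $\varepsilon$-optimality.

### 3.2 Examples of Matrix-Quadratic Utilities

**Example 1: Exploration under Feature Drift** (Liu et al. 2026). Let $\psi(s,a)\in\mathbb R^n$ be base features, and let $M(\lambda)=\sum_{s,a}\lambda(s,a)\psi(s,a)\psi(s,a)^\top$. The deployed features are $W\psi$ with $W=W_0+\xi$, and
$$f_\xi(\lambda)=-\sigma_{\min}\big(WM(\lambda)W^\top\big).$$
This is matrix-quadratic with $Q(\lambda)=-\binom{W_0}{I}M(\lambda)\binom{W_0}{I}^{\!\top}$. The nonconcave experiment of Liu et al. is the case $p=q=2$.

**Example 2: Coverage of a Target.** Replace $-M(\lambda)$ by $M_{\rm tar}-CM(\lambda)$. Then $\Gamma_r(\lambda)\le0$ says that the collected data cover a target distribution with coefficient $C$ under every drift. Here $Q$ can be indefinite.

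**Example 3: Quadratic Misspecification.** For $d=1$, the class consists of all utilities that are polynomials of degree at most two in $\xi$. It includes ordinary general-utility RL and reward-robust RL over $\ell_p$ balls.

### 3.3 Assumptions and Main Result

For a symmetric matrix $Q$, define
$$\mathcal X_r=\{(v,u):\|v\|=1,\ \|u\|_p\le r\|v\|_{q'}\},\qquad \operatorname{val}_r(Q)=\max_{x\in\mathcal X_r}x^\top Qx .$$

**Lemma 1.** $\Gamma_r(\lambda)=\operatorname{val}_r(Q(\lambda))$.

**Assumption 1.** For every $x\in\mathcal X_{\kappa r}$, the function $\lambda\mapsto x^\top Q(\lambda)x$ is convex and differentiable on the probability simplex, with gradient norm at most $B$. Moreover $\|Q(\lambda)\|\le B$, and $Q$ and its derivatives can be evaluated in polynomial time.

This is the usual convexity in the occupancy measure, and it does not require concavity in $\xi$. It holds in Examples 1 and 2 because $Q$ is affine. Stationarity is not sufficient even there.

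**Proposition 1.** Let $p=q=2$ and $0<r_0\le r<1$. Some instance of Example 1 with radius $r$ has a first-order stationary pair $(\pi,\xi)$ with $\Gamma_{r_0}(\lambda_\pi)=0$, the worst possible value, although $\Gamma_r^\star\le-(1-r)^2$.

Call an algorithm *efficient* if it succeeds with probability at least $2/3$ in time polynomial in the input length, $|\mathcal S|$, $|\mathcal A|$, $d$, $n$, $r$, $B$, $1/(1-\gamma)$ and $1/\varepsilon$.

**Theorem 1.** Let $2\le p<\infty$, $2\le q\le\infty$ and
$$\kappa^\star=\mu_p/\mu_{q'} .$$

1. For every fixed $\kappa>\kappa^\star$, an efficient algorithm finds a $(\kappa,\varepsilon)$-robust policy for every matrix-quadratic utility satisfying Assumption 1. If $p=q=2$, this also holds for $\kappa=1$.
2. For every fixed $1\le\kappa<\kappa^\star$, no efficient algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for Example 1.

For $p=\infty$, the second statement holds for every constant $\kappa\ge1$.

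Section 4 establishes the first part and Section 5 the rest.

## 4 Algorithm and Convergence above the Threshold

### 4.1 The Inner Maximization

Throughout this section $p<\infty$. For the inner problem we rescale $u$ so that $r=1$. For $Z\succeq0$, set
$$U(Z)=\Big(\sum_j (Z_{uu})_{jj}^{p/2}\Big)^{2/p},\qquad V(Z)=\Big(\sum_i (Z_{vv})_{ii}^{q'/2}\Big)^{2/q'} .$$
The function $U$ is convex and $V$ is concave. At $Z=xx^\top$ they equal $\|u\|_p^2$ and $\|v\|_{q'}^2$.

To reach a value $t$, we need a nonzero $x$ with $\|u\|_p\le\kappa\|v\|_{q'}$ and $x^\top Ax\ge0$, where $A=Q-t\operatorname{diag}(I,0)$. We work with
$$\mathcal K=\{Z\succeq0:\ \langle A,Z\rangle\ge0,\ U(Z)\le1\},\qquad b=288p .$$
The first tool is the sign rounding of Nemirovski et al. (1999).

**Lemma 2.** Given a symmetric $A$ and a nonzero $Z\succeq0$, one can sample $x\neq0$ such that $x^\top Ax=\langle A,Z\rangle$ always, $\mathbb E\,xx^\top=Z$, and
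$$\mathbb P\big(\|u\|_p^2\le24p\,U(Z)\big)\ge\tfrac{23}{24},\qquad \mathbb P\big(\|v\|_{q'}^2\ge V(Z)/12\big)\ge\tfrac1{12}.$$

If $V\ge b$ somewhere on $\mathcal K$, this rounding already suffices. Otherwise a single Euclidean geometry controls both $A$ and $\|v\|_{q'}$, with no dependence on the dimension.

**Lemma 3.** Suppose $\mathcal K$ is compact, $\max_{\mathcal K}\langle A,Z\rangle=1$ and $\max_{\mathcal K}V\le b$. Convex programming yields a matrix $D\succ0$ with
$$-D\preceq A\preceq D,\qquad \|v\|_{q'}^2\le x^\top Dx\ \ \text{for all }x,\qquad \langle D,Z\rangle\le5b\ \ \text{for all }Z\in\mathcal K .$$
With probability at least $23/24$, sign rounding also yields $x_+=(v_+,u_+)$ with $x_+^\top Ax_+=1$, $\|u_+\|_p\le b$ and $\|v_+\|_{q'}\le b$.

The next lemma strengthens the relaxation. Although a rank-one point of a convex set may be hard to find, a point with a small second eigenvalue can be found by a search of constant size.

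**Lemma 4.** Let $\mathcal Z\subseteq\{Z\succeq0:\operatorname{tr}Z\le1\}$ be convex and compact, and suppose it contains a rank-one matrix. For $\zeta\in(0,1)$, one can find a matrix in $\mathcal Z$ whose second largest eigenvalue is at most $\zeta$. This takes at most $(2J)^{J+1}$ Frobenius projections onto $\mathcal Z$ and eigendecompositions, where $J=\lceil25/\zeta^2\rceil$.

Given $\kappa>\kappa^\star$, fix constants $\omega\in(0,1)$ and $\zeta$ with
$$(1+\omega)\mu_p+\omega b\le\kappa\,(\mu_{q'}-2\omega-\omega b),\qquad \zeta=\frac{\omega^5}{700\,b^2}.\tag{1}$$

**Algorithm 1: Worst-Case Search**

*Input:* $Q$, accuracy $\delta$, failure probability $\beta$.

Record $(v,0)$, where $v$ is a top eigenvector of $Q_{vv}$. For each $t\in\delta\mathbb Z$ with $|t|\le(1+nd)\|Q\|+2\delta$, form $A$ and $\mathcal K$, and run $O(\omega^{-1}\log(2/\beta))$ independent trials of the following steps.

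1. If $\operatorname{eig}_{\max}(A_{vv})\ge-\delta$, end the trial.
2. If $\max_{\mathcal K}V\ge b$, record a sign rounding of a maximizer and end the trial.
3. If $\max_{\mathcal K}\langle A,Z\rangle<\delta/d$ or $\max_{\mathcal K}V<1$, end the trial. Otherwise scale $A$ so that the first maximum is $1$, and compute $D$ and $x_+$ by Lemma 3.
4. Apply the search of Lemma 4 to $\{(5b)^{-1}D^{1/2}ZD^{1/2}:Z\in\mathcal K,\ V(Z)\ge1\}$, and end the trial if it fails. Split off the top eigencomponent of the result and transform back, obtaining $Z=hh^\top+\Sigma$.
5. Draw $x\sim\mathcal N(h,\Sigma)$, and record $x+\omega x_+$ and $x-\omega x_+$.

*Output:* Normalize the recorded vectors with $v\ne0$ so that $\|v\|=1$. Among those in $\mathcal X_\kappa$, return one maximizing $x^\top Qx$.

**Theorem 2.** Fix $\kappa>\kappa^\star$. Algorithm 1 always returns $x\in\mathcal X_\kappa$, and with probability at least $1-\beta$,
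$$x^\top Qx\ge\operatorname{val}_1(Q)-3\delta .$$
Its running time is polynomial in the input length, $\|Q\|/\delta$ and $\log(1/\beta)$. If $p=q=2$, one semidefinite program gives the same guarantee with $\kappa=1$.

**Remark:** The plain relaxation $\max\{\langle Q,Z\rangle:Z\succeq0,\ \operatorname{tr}Z_{vv}=1,\ U(Z)\le r^2V(Z)\}$ does not reach the threshold in general. Take $p=2$, $q=\infty$ and
$$x^\top Qx=2v_1v_2-L(u-v_1-v_2)^2 .$$
The relaxation is nonnegative at $r=1/\sqrt2$, as one sees by taking $u=v_1+v_2$ and $Z_{vv}=I/2$. But $\operatorname{val}_r(Q)<0$ for $r<1-(2L)^{-1/2}$, because $v_1v_2\ge0$ forces $|u-v_1-v_2|\ge(1-r)\|v\|_1$. As $L$ grows, the loss tends to $\sqrt2$, whereas $\kappa^\star=\sqrt{\pi/2}$.

### 4.2 Policy Optimization and Its Convergence Analysis

The adversary of Theorem 2 stays within radius $\kappa r$ and is nearly as damaging as every adversary of radius $r$. We train against it with softmax natural policy gradient steps.

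**Algorithm 2: Globally Robust Policy Optimization**

*Hyperparameters:* $K,m,H,\delta,\beta$ and $\eta=\frac{1-\gamma}{B}\sqrt{2\log|\mathcal A|/K}$.

Start from the uniform policy $\pi_0$. For $k=0,\dots,K-1$:

1. Draw $m$ samples from $\lambda_{\pi_k}$ by stopping trajectories at geometric times. Let $\hat\lambda_k$ be their empirical distribution.
2. Obtain $x_k\in\mathcal X_{\kappa r}$ from Theorem 2, applied to $Q(\hat\lambda_k)$ with failure probability $\beta/(3K)$.
3. Put $F_k(\lambda)=x_k^\top Q(\lambda)x_k$ and $c_k=\nabla F_k(\hat\lambda_k)$.
4. From each $(s,a)$, simulate one $H$-step trajectory of $\pi_k$. Let $\hat C_k(s,a)$ be its discounted cost under $c_k$.
5. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(-\eta\hat C_k(s,a))$.

*Output:* $\pi_{\hat k}$, where $\hat k$ minimizes $F_k(\hat\lambda_k)$.

**Theorem 3.** Let $\kappa$ be as in Theorem 2, suppose Assumption 1 holds, and put $\iota=\log(3K|\mathcal A|/\beta)$. With probability at least $1-\beta$,
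$$\Gamma_r(\lambda_{\pi_{\hat k}})\le\Gamma^\star_{\kappa r}+3\delta+4B\sqrt{\frac{\iota}{m}}+\frac{B}{1-\gamma}\Big(8\sqrt{\frac{\iota}{K}}+2\gamma^H\Big).$$

**Remark:** The output is $(\kappa,\varepsilon)$-robust for $\delta=\varepsilon/12$, $m=\widetilde O(B^2/\varepsilon^2)$, $K=\widetilde O\big(B^2/((1-\gamma)^2\varepsilon^2)\big)$ and $H=\widetilde O(1/(1-\gamma))$. This proves part 1 of Theorem 1. The algorithm uses $K(m+|\mathcal S||\mathcal A|)$ trajectories, and the inner search uses none.

## 5 Hardness below the Threshold

The reduction builds a subspace that either contains a sign vector or has Gaussian-like moment ratios throughout. On $\mathbb R^N$, write $\|F\|_{L_\nu}=N^{-1/\nu}\|F\|_\nu$. Set $\kappa^\star=\infty$ if $p=\infty$.

**Lemma 5.** Fix $1<\kappa_1<\kappa^\star$. Given a rational subspace $\mathcal F\subseteq\mathbb R^N$, it is NP-hard to distinguish two cases:

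- *Yes:* $\mathcal F$ contains a vector in $\{\pm1\}^N$.
- *No:* every $F\in\mathcal F$ satisfies $\|F\|_{L_p}\ge\kappa_1\|F\|_{L_{q'}}$.

We then offer the agent a safe action and a risky action. In the Yes case, a drift of radius $r$ makes the risky action useless. In the No case, that action remains valuable at radius $\kappa r$. The probability of taking it reveals the answer.

**Theorem 4.** Fix $1\le\kappa<\kappa^\star$. If an efficient algorithm finds $(\kappa,\varepsilon)$-robust policies for Example 1, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with known dynamics, $\gamma=1/2$ and a single decision between two actions.

## 6 Conclusion

For matrix-quadratic utilities, efficient global robustness has a sharp threshold given by a ratio of Gaussian moments. In particular, the nonconcave exploration problem tested by Liu et al. can be solved to global optimality.

Three limitations remain. First, outside the Euclidean case, the running time contains a constant that is exponential in a polynomial of $1/(\kappa-\kappa^\star)$, and the endpoint $\kappa=\kappa^\star$ is not settled. Second, we do not treat $p<2$, where the inner problem is related to hypercontractive norms (Barak et al. 2012). Third, the results use the quadratic structure and do not cover arbitrary smooth dependence on $\xi$.

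## A Related Work

**Robust General Utilities.** The framework, the $\ell_p$ ambiguity sets and Example 1 come from Liu et al. (2026). Mutný et al. (2023) note that taking a worst case preserves convexity of design objectives, which leaves the inner maximization to be solved. Sun et al. (2013) solve a related log-determinant game in communication, using a unitary invariance that occupancy polytopes lack. Our outer loop is standard. It combines the policy update of Even-Dar et al. (2009) with no-regret play against an approximate oracle, as in Chen et al. (2017).

**Robust Quadratic Optimization.** Exactness for Euclidean balls is an instance of the S-lemma (Ben-Tal et al. 2009), so in that case only the application to RL is new. Sign rounding is due to Nemirovski et al. (1999). Ben-Tal et al. (2002) use it for an approximate S-lemma with a logarithmic loss. Poljak and Rohn (1993) prove hardness of exact nonsingularity testing under entrywise $\ell_\infty$ uncertainty.

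**Gaussian Approximation Thresholds.** Gaussian moments govern the little Grothendieck problem (Nesterov 1998; Briët et al. 2015), the $\ell_p$ Grothendieck problem (Kindler et al. 2010), subspace approximation (Deshpande et al. 2011; Guruswami et al. 2016) and hardness of matrix norms (Bhattiprolu et al. 2019). Lemma 5 applies the soundness arguments of Guruswami et al. and Briët et al. to the same subspace, and its decoding step is theirs. The algorithms in these works do not have to preserve an additional indefinite constraint. Doing so at the optimal constant is the main new step here. Lemma 4 is in the spirit of weak regularity (Frieze and Kannan 1999) and global correlation rounding (Barak et al. 2011; Raghavendra and Tan 2012).

## B Proofs

### B.1 Proof of Lemma 1

By the variational formula for the top eigenvalue, $f_\xi(\lambda)$ is the maximum of $x^\top Q(\lambda)x$ over $x=(v,\xi^\top v)$ with $\|v\|=1$. For $\xi\in\Xi_r$, Hölder's inequality gives
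$$\|\xi^\top v\|_p\le\sum_i|v_i|\,\|\xi_i\|_p\le r\|v\|_{q'}.$$
Conversely, let $(v,u)\in\mathcal X_r$. Choose $z$ with $\|z\|_q=1$ and $z^\top v=\|v\|_{q'}$. Then $\xi=zu^\top/\|v\|_{q'}$ lies in $\Xi_r$ and satisfies $\xi^\top v=u$. ∎

### B.2 Proof of Proposition 1

Take $W_0=[I_2,0]\in\mathbb R^{2\times3}$, $z=e_2+e_3/r_0$ and
$$M_1=2e_1e_1^\top+9zz^\top,\qquad M_2=\operatorname{diag}(1,9,0).$$
Use a start state with zero features and two actions, each leading to a random absorbing state. Choose the absorbing features so that $M(\lambda)=yM_1+(1-y)M_2$, where $y$ is the probability of the first action.

At $\xi=-re_1e_1^\top$ we have $WMW^\top=\operatorname{diag}((1+y)(1-r)^2,\,9)$, so $y=1$ is a best response. At $y=1$ the smallest eigenvalue is simple, and $\nabla_\xi f=-4(1-r)e_1e_1^\top$. Thus $\xi$ maximizes the linearization of $f$ over the ball, and the pair is stationary.

For $y=1$, the drift $-r_0e_2e_3^\top$ puts the second row of $W$ in the kernel of $M_1$, so $\sigma_{\min}=0$. For $y=0$, every drift of radius $r$ leaves $\sigma_{\min}\ge(1-r)^2$. ∎

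### B.3 Proof of Lemma 2

Write $Z=FF^\top$ with $F$ of full column rank, and rotate $F$ on the right so that $F^\top AF$ is diagonal. Let $x=Fz$, where $z$ has independent uniform signs. Then $x\ne0$, $\mathbb Exx^\top=Z$ and $x^\top Ax=\operatorname{tr}(F^\top AF)=\langle A,Z\rangle$.

By Khintchine's inequalities, a sum of random signs with variance $\sigma^2$ has $L_p$ norm at most $\sqrt p\,\sigma$ and $L_1$ norm at least $\sigma/\sqrt3$. Hence $\mathbb E\|u\|_p^2\le(\mathbb E\|u\|_p^p)^{2/p}\le pU(Z)$, and Markov's inequality gives the first bound.

Jensen's inequality gives $\mathbb E\|v\|_{q'}\ge\|(\mathbb E|v_i|)_i\|_{q'}\ge\sqrt{V(Z)/3}$. Minkowski's inequality in $L_{2/q'}$ gives $\mathbb E\|v\|_{q'}^2\le V(Z)$. By the Paley–Zygmund inequality, $\|v\|_{q'}$ is at least half its mean with probability at least $1/12$. ∎

### B.4 Proof of Lemma 3

*Controlling $A$.* The program $\max\{\langle A,Z\rangle:Z\succeq0,\ U(Z)\le1\}$ has value $1$ and is strictly feasible. Its dual therefore has a solution $y\in\mathbb R^n_{\ge0}$ with $\|y\|_{(p/2)'}\le1$ and $Y:=\operatorname{diag}(0,y)\succeq A$. It follows that $2Y-A\succeq\pm A$. On $\mathcal K$ we have $\langle2Y-A,Z\rangle\le2U(Z)\le2$.

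*Controlling $v$.* Let $Z^\circ$ maximize $\sum_{i\le d}(Z_{ii}+d^{-2/q'})^{q'/2}$ over $\mathcal K$. Put
$$s_i=Z^\circ_{ii}+d^{-2/q'},\qquad S=\sum_is_i^{q'/2},\qquad w_i=S^{2/q'-1}s_i^{q'/2-1}.$$
Since $q'\le2$, subadditivity gives $S\le b^{q'/2}+1\le2b^{q'/2}$. By first-order optimality, every $Z\in\mathcal K$ satisfies
$$\sum_iw_iZ_{ii}\le\sum_iw_iZ^\circ_{ii}\le S^{2/q'}\le4b .$$
Hölder's inequality gives
$$\sum_i|v_i|^{q'}\le\Big(\sum_iv_i^2s_i^{q'/2-1}\Big)^{q'/2}S^{1-q'/2},$$
that is, $\|v\|_{q'}^2\le\sum_iw_iv_i^2$.

Now take $D=2Y-A+\operatorname{diag}(w_1,\dots,w_d,\tfrac1n,\dots,\tfrac1n)$. It is positive definite and has the first two properties. On $\mathcal K$ it satisfies $\langle D,Z\rangle\le2+4b+1\le5b$.

*The vector $x_+$.* Apply Lemma 2 to a maximizer of $\langle A,Z\rangle$. Then $x_+^\top Ax_+=1$, and $\|u_+\|_p^2\le b$ with probability at least $23/24$. On this event $x_+x_+^\top/b\in\mathcal K$, so $\|v_+\|_{q'}^2\le b^2$. ∎

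### B.5 Proof of Lemma 4

Let $\tau=\zeta/5$, so that $J\ge\tau^{-2}$. We search a tree of vectors of depth $J$, rooted at $0$. At a node $y$, let $Z_y$ be the projection of $yy^\top$ onto $\mathcal Z$, and put $R=Z_y-yy^\top$.

If $\|R\|_F\le\zeta$, return $Z_y$. By Weyl's inequality, its second eigenvalue is at most $\zeta$. Otherwise, order an orthonormal eigenbasis $e_1,e_2,\dots$ of $R$ by decreasing absolute eigenvalue. The children of $y$ are $y\pm\tau e_j$ for $j\le J$.

To see that the search succeeds, fix $zz^\top\in\mathcal Z$, and consider a node with $\|z-y\|\le1$. The root is such a node. Then $\|z+y\|\le3$, and optimality of the projection gives
$$\|R\|_F^2\le\langle R,zz^\top-yy^\top\rangle=(z-y)^\top R(z+y)\le3\|R(z-y)\| .$$
Suppose $|e_j^\top(z-y)|<\tau$ for all $j\le J$. Every later eigenvalue has square at most $\|R\|_F^2/J$, so
$$\|R(z-y)\|^2\le(\tau^2+1/J)\|R\|_F^2\le2\tau^2\|R\|_F^2 .$$
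Hence $\|R\|_F\le3\sqrt2\,\tau<\zeta$, and the search returns.

If the search does not return at $y$, some child $y'$ therefore satisfies $\|z-y'\|^2\le\|z-y\|^2-\tau^2$. Starting from the root, this can happen at most $J$ times. ∎

### B.6 Proof of Theorem 2

We first show that a nonzero mean only improves the Gaussian moment bounds.

**Lemma 6.** For real $h,\sigma$ and $\nu\ge2$,
$$\mathbb E|h+\sigma G|^\nu\le\mu_\nu^\nu\,(h^2+\sigma^2)^{\nu/2}.$$
For $1\le\nu\le2$ the reverse inequality holds.

*Proof.* By scaling and continuity, assume $\sigma=1$. Let $\phi(y)=\mathbb E|\sqrt y+G|^\nu$. The Poisson mixture representation of the noncentral chi-square law gives $\phi(y)=\mathbb E\,a_N$, where $N$ is Poisson with mean $y/2$ and $a_k=\mathbb E(\chi^2_{1+2k})^{\nu/2}$. Thus
$$\phi''(y)=\tfrac14\,\mathbb E[a_{N+2}-2a_{N+1}+a_N].$$
Let $g(x)=x^{\nu/2}$, and take independent $X\sim\chi^2_{1+2k}$ and $Y,Y'\sim\chi^2_2$. Then
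$$a_{k+2}-2a_{k+1}+a_k=\mathbb E\big[g(X+Y+Y')-g(X+Y)-g(X+Y')+g(X)\big].$$
This is nonnegative for $\nu\ge2$, so $\phi$ is convex. For an independent copy $G'$ of $G$, Jensen's inequality gives
$$\phi(h^2)\le\mathbb E\,\phi(h^2G'^2)=\mathbb E|hG'+G|^\nu=\mu_\nu^\nu(h^2+1)^{\nu/2}.$$
For $\nu\le2$, both $g$ and $\phi$ are concave, and the inequality reverses. ∎

We now prove the theorem. The first recorded vector lies in $\mathcal X_\kappa$, so the output is always feasible. Every $x\in\mathcal X_1$ has $\|x\|^2\le1+nd$. Hence some grid point satisfies
$$\operatorname{val}_1(Q)-2\delta\le t\le\operatorname{val}_1(Q)-\delta .$$
It suffices to show that a trial at this $t$ succeeds with probability $\Omega(\omega)$.

*Steps 1 and 2.* If the trial ends at step 1, the first recorded vector has value at least $t-\delta$, as required. Otherwise $A_{vv}\preceq-\delta I$. Each $Z\in\mathcal K$ then satisfies $\operatorname{tr}Z_{uu}\le n$ and
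$$\delta\operatorname{tr}Z_{vv}\le2\|A\|\sqrt{n\operatorname{tr}Z_{vv}}+n\|A\| .\tag{2}$$
So $\mathcal K$ is compact. If step 2 applies, Lemma 2 gives, with probability at least $1/24$, a vector with $x^\top Ax\ge0$ and $\|u\|_p^2\le24p=b/12\le\|v\|_{q'}^2$. After normalization, it lies in $\mathcal X_1$ and has value at least $t$.

*Steps 3 and 4.* Scale a maximizer $x^\star$ of $\operatorname{val}_1(Q)$ so that $\|v^\star\|_{q'}=1$. Then $\|u^\star\|_p\le1$ and $x^{\star\top}Ax^\star\ge\delta\|v^\star\|^2\ge\delta/d$. The matrix $x^\star x^{\star\top}$ lies in $\mathcal K$ and has $V=1$. So the trial passes step 3, and Lemma 4 applies in step 4. We obtain $Z=hh^\top+\Sigma\in\mathcal K$ with $V(Z)\ge1$ and $\Sigma\succeq0$. Writing $\Sigma'=D^{1/2}\Sigma D^{1/2}$, we have
$$h^\top Dh\le5b,\qquad \operatorname{tr}\Sigma'\le5b,\qquad \|\Sigma'\|\le5b\zeta .$$

*Step 5.* Write $x=h+\Sigma^{1/2}g$, where $g$ is a standard Gaussian vector. We make three estimates.

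(a) The mean of $x^\top Ax$ is $\langle A,Z\rangle\ge0$. Since $\|D^{-1/2}AD^{-1/2}\|\le1$,
$$\operatorname{Var}(x^\top Ax)=4\|\Sigma^{1/2}Ah\|^2+2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\le4\|\Sigma'\|\,h^\top Dh+2\|\Sigma'\|\operatorname{tr}\Sigma'\le150b^2\zeta .$$
By Chebyshev's inequality, $\mathbb P(x^\top Ax<-\omega^2)\le150b^2\zeta/\omega^4$.

(b) By Lemma 3, $\|v\|_{q'}$ is a $\sqrt{5b\zeta}$-Lipschitz function of $g$. The Gaussian Poincaré inequality bounds its variance by $5b\zeta\le\omega^2$. Applying Lemma 6 to each coordinate gives
$$\mathbb E\|v\|_{q'}^2\ge\big(\mathbb E\|v\|_{q'}^{q'}\big)^{2/q'}\ge\mu_{q'}^2V(Z)\ge\mu_{q'}^2 .$$
Hence $\mathbb E\|v\|_{q'}\ge\mu_{q'}-\omega$, and $\mathbb P(\|v\|_{q'}<\mu_{q'}-2\omega)\le5b\zeta/\omega^2$.

(c) Lemma 6 also gives $\mathbb E\|u\|_p^p\le\mu_p^pU(Z)^{p/2}\le\mu_p^p$. By Markov's inequality, $\|u\|_p\le(1+\omega)\mu_p$ with probability at least $\omega/2$.

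By (1), the failure probabilities in (a) and (b) sum to at most $\omega/4$. All three estimates therefore hold with probability at least $\omega/4$. Independently, $x_+$ has the properties in Lemma 3 with probability at least $23/24$.

On these events, choose the sign in $\tilde x=x\pm\omega x_+$ that makes the cross term $\pm x^\top Ax_+$ nonnegative. Then $\tilde x^\top A\tilde x\ge-\omega^2+\omega^2=0$. Also, by (1),
$$\|\tilde u\|_p\le(1+\omega)\mu_p+\omega b\le\kappa(\mu_{q'}-2\omega-\omega b)\le\kappa\|\tilde v\|_{q'} .$$
In particular $\tilde v\ne0$. After normalization, $\tilde x$ lies in $\mathcal X_\kappa$ and has value at least $t$.

*Running time.* The number of convex programs per trial depends only on $p,q,\kappa$. By (2), their domains can be taken to have diameter polynomial in $d$, $n$ and $\|Q\|/\delta$. We have written the proof for exact solutions. Inverse-polynomial errors only add arbitrarily small terms to the inequalities in Lemmas 3 and 4 and in (a)–(c). These are absorbed by decreasing $\omega$, $\zeta$ and $\delta$ by constant factors. The ellipsoid method therefore implements each trial in polynomial time.

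*The Euclidean case.* Let $Z$ maximize $\langle Q,Z\rangle$ subject to $Z\succeq0$, $\operatorname{tr}Z_{vv}=1$ and $\operatorname{tr}Z_{uu}\le1$. Its value $t$ is at least $\operatorname{val}_1(Q)$. Apply Lemma 2 with $A=Q-t\operatorname{diag}(I,0)$. Every outcome has $x\neq0$ and $x^\top Ax=0$, and $\mathbb E(\|v\|^2-\|u\|^2)\ge0$. Fixing the signs by conditional expectations gives an outcome with $\|u\|\le\|v\|$. Its normalization lies in $\mathcal X_1$ and has value $t$. ∎

### B.7 Proof of Theorem 3

Write $\lambda_k=\lambda_{\pi_k}$ and $\bar B=B/(1-\gamma)$. Let $\pi^\star$ attain $\Gamma^\star_{\kappa r}$, with occupancy measure $\lambda^\star$.

Conditionally on the past, $\mathbb E\|\hat\lambda_k-\lambda_k\|\le m^{-1/2}$. Changing one sample changes this norm by at most $\sqrt2/m$. By McDiarmid's inequality, Theorem 2 and a union bound, with probability at least $1-2\beta/3$ every $k$ satisfies
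$$B\|\hat\lambda_k-\lambda_k\|\le e_m:=2B\sqrt{\iota/m},\qquad F_k(\hat\lambda_k)\ge\Gamma_r(\hat\lambda_k)-3\delta .$$
Lemma 1 shows that $\Gamma_r$ is $B$-Lipschitz, so
$$\Gamma_r(\lambda_k)\le F_k(\hat\lambda_k)+3\delta+e_m .\tag{3}$$
Since $x_k\in\mathcal X_{\kappa r}$, we have $F_k(\lambda^\star)\le\Gamma^\star_{\kappa r}$. Convexity of $F_k$ then gives
$$F_k(\hat\lambda_k)\le\Gamma^\star_{\kappa r}+\langle c_k,\lambda_k-\lambda^\star\rangle+e_m .\tag{4}$$

Let $C_k$ be the action-value function of $\pi_k$ for the cost $c_k$. The performance difference identity reads
$$\langle c_k,\lambda_k-\lambda^\star\rangle=\sum_s\lambda^\star(s)\,\big\langle C_k(s,\cdot),\ \pi_k(\cdot|s)-\pi^\star(\cdot|s)\big\rangle ,$$
where $\lambda^\star(s)=\sum_a\lambda^\star(s,a)$. We have $|\hat C_k|\le\bar B$. With $\hat C_k$ in place of $C_k$, the regret bound for exponential weights bounds the sum over $k$ by $\bar B\sqrt{2K\log|\mathcal A|}$.

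This replacement incurs a truncation bias of at most $2\bar B\gamma^H$ per round, and martingale differences bounded by $4\bar B$. By Azuma's inequality, the latter sum to at most $4\bar B\sqrt{2K\iota}$ with probability at least $1-\beta/3$. Therefore
$$\frac1K\sum_k\langle c_k,\lambda_k-\lambda^\star\rangle\le\bar B\big(8\sqrt{\iota/K}+2\gamma^H\big).$$
The value $F_{\hat k}(\hat\lambda_{\hat k})$ is at most the average over $k$ of the left side of (4). Applying (3) at $\hat k$ completes the proof. ∎

### B.8 Proof of Lemma 5

A Smooth Label Cover instance consists of a regular graph on a vertex set $\mathcal V$, a label set $[R]$, and a map $\varphi_{e,i}:[R]\to[R']$ for each edge $e$ and endpoint $i$. A labeling satisfies an edge if the labels of its endpoints have the same image. We use the following theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2015).

> For all $\epsilon_1,\epsilon_2>0$ there are constants $R,R'$, and a constant $t$ depending only on $\epsilon_1$, such that the following holds. It is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies less than an $\epsilon_1$ fraction of the edges. The instances have three properties.
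>
> (i) For each vertex $i$ and two distinct labels, their images under $\varphi_{e,i}$ coincide for at most an $\epsilon_2$ fraction of the edges at $i$.
>
> (ii) The preimage of each point under each map has size at most $t$.
>
> (iii) Any $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.

Consider families $(y_i)_{i\in\mathcal V}$ of vectors in $\mathbb R^R$ such that, for every edge $e=\{i,j\}$ and every $k\in[R']$,
$$\sum_{l\in\varphi_{e,i}^{-1}(k)}y_i(l)=\sum_{l\in\varphi_{e,j}^{-1}(k)}y_j(l).\tag{5}$$
Let $\mathcal F$ consist of the functions $F(i,z)=y_i^\top z$ on $\mathcal V\times\{\pm1\}^R$, so that $N=|\mathcal V|2^R$. A satisfying labeling gives coordinate vectors $y_i$, and hence a sign vector in $\mathcal F$.

For the No case, take a small $\theta>0$ and choose, in this order,
$$\epsilon_1=\theta^{14}/64,\qquad L=16t^2/\theta^4,\qquad \epsilon_2=\theta^6/(4L^2).$$
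Fix a nonzero $F\in\mathcal F$, normalized so that $\|F\|_{L_2}^2=\mathbb E_i\|y_i\|^2=1$. Call a vertex $i$ *large* if $\|y_i\|>1/\theta$. Call it *influential* if it is not large and $\|y_i\|_\infty\ge\theta$.

*Fewer than a $\theta^3$ fraction of the vertices are influential.* Suppose otherwise. For influential $i$, the set $S_i=\{l:|y_i(l)|\ge\theta/(4t)\}$ has at most $L$ elements. Call an edge good if both endpoints are influential and both maps are injective on the respective sets $S_i$. By (i), (iii) and regularity, the fraction of good edges is at least $\theta^6/2-L^2\epsilon_2=\theta^6/4$.

On a good edge $e=\{i,j\}$, choose $l$ with $|y_i(l)|\ge\theta$, and put $k=\varphi_{e,i}(l)$. By (ii), labels outside $S_i$ contribute at most $\theta/4$ to the left side of (5), and likewise for $S_j$ on the right. By injectivity, both sides therefore have magnitude at least $3\theta/4$. The right side contains at most one label of $S_j$, so some $l'\in\varphi_{e,j}^{-1}(k)$ has $|y_j(l')|\ge\theta/2$.

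Now label each influential vertex independently and uniformly from $\{l:|y_i(l)|\ge\theta/2\}$, which has at most $4/\theta^4$ elements. Each good edge is satisfied with probability at least $\theta^8/16$. The expected satisfied fraction is at least $\epsilon_1$, a contradiction.

*Moment bounds.* Call a remaining vertex *small* if $\|y_i\|\le\sqrt\theta$, and *regular* otherwise. A regular vertex has $\|y_i\|_\infty\le\sqrt\theta\,\|y_i\|$. The Berry–Esseen theorem and the sub-Gaussian tails of sign sums give, for each fixed finite $\nu$,
$$\mathbb E_z|y_i^\top z|^\nu=(\mu_\nu^\nu+o(1))\|y_i\|^\nu .$$
Here $o(1)\to0$ as $\theta\to0$, uniformly in $R$ and over regular vertices.

Suppose $q'<2$. Bounding the contributions of regular, large, influential and small vertices in turn gives
$$\|F\|_{L_{q'}}^{q'}\le\mu_{q'}^{q'}+o(1)+\theta^{2-q'}+\theta^{3-q'}+\theta^{q'/2}.$$
Hence $\|F\|_{L_{q'}}\le\mu_{q'}+o(1)$. This is trivial for $q'=2$.

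Suppose $2<p<\infty$, and let $\alpha=\mathbb E_i[\|y_i\|^2\mathbf 1\{i\text{ large}\}]$. If $\alpha\ge\mu_p^p\theta^{p-2}$, then $\|F\|_{L_p}^p\ge\alpha\theta^{2-p}\ge\mu_p^p$. Otherwise the regular vertices carry squared mass at least $1-\alpha-2\theta=1-o(1)$. Jensen's inequality then gives $\|F\|_{L_p}\ge\mu_p-o(1)$. This is trivial for $p=2$.

For a sufficiently small constant $\theta$, the two bounds give $\|F\|_{L_p}\ge\kappa_1\|F\|_{L_{q'}}$. For $p=\infty$, choose a finite $p_0$ with $\mu_{p_0}>\kappa_1$ and use $\|F\|_{L_\infty}\ge\|F\|_{L_{p_0}}$. ∎

### B.9 Proof of Theorem 4

Choose $\kappa<\kappa_2<\kappa_1<\kappa^\star$ and an integer $\ell$ with $1/\kappa_1+2/\ell\le1/\kappa_2$. Take an instance $\mathcal F$ of Lemma 5, and let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$. Define
$$Tv=(v,\ \ell\,\Pi v)\in\mathbb R^{2N},\qquad r=N^{1/p-1/q'}\in[1/N,1].$$
In the Yes case, a sign vector $v\in\mathcal F$ satisfies $\|Tv\|_p=r\|v\|_{q'}$. In the No case, every $v$ satisfies
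$$\|v\|_{L_{q'}}\le\frac{\|v-\Pi v\|_{L_p}}{\kappa_1}+\|\Pi v\|_{L_p}\le\frac{\|v\|_{L_p}}{\kappa_1}+2\|\Pi v\|_{L_p}\le\frac{N^{-1/p}\|Tv\|_p}{\kappa_2},$$
that is,
$$\|Tv\|_p\ge\kappa_2\,r\,\|v\|_{q'} .\tag{6}$$
We may round $r$ up to a rational number at the cost of an arbitrarily small decrease in $\kappa_2$.

*The instance.* Let $d=N$, $n=3N$, $\gamma=1/2$ and $W_0=[T^\top,\ wI]$. The integers $w$ and $L$ are chosen below. The start state has zero features and two actions. Each action leads to a uniformly random state among $2N$ absorbing states of its own.

- After the risky action, the features are $Le_1,\dots,Le_{2N}$.
- After the safe action, they are $e_{2N+1}/w,\dots,e_{3N}/w$, each occurring twice.

Let $y$ be the probability of the risky action. By Lemma 1, the envelope at radius $\varrho$ equals $-\Phi_\varrho(y)/(4N)$, where
$$\Phi_\varrho(y)=\min_{(v,(u_1,u_2))\in\mathcal X_\varrho}\Big[yL^2\|Tv+u_1\|^2+(1-y)\|v+u_2/w\|^2\Big].$$
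Set
$$L=\Big\lceil\frac{2}{(\kappa_2-\kappa)r}\Big\rceil,\qquad y_0=\frac{2}{L^2(1+\ell^2)},\qquad w=\Big\lceil\frac{16\kappa N}{y_0}\Big\rceil,\qquad \varepsilon=\frac{y_0}{16N}.$$
The quantities $L$, $w$, $B$ and $1/\varepsilon$ are polynomial in $N$. A $(\kappa,\varepsilon)$-robust policy satisfies
$$\Phi_r(y)\ge\max_{y'}\Phi_{\kappa r}(y')-y_0/4 .\tag{7}$$

*Yes case.* Take $v$ to be the normalized sign vector, $u_1=-Tv$ and $u_2=0$. This shows $\Phi_r(y)\le1-y$. On $\mathcal X_{\kappa r}$ we have $\|u\|\le2\kappa N$, so
$$\Phi_{\kappa r}(0)\ge1-4\kappa N/w\ge1-y_0/4 .$$
Hence (7) forces $y\le y_0/2$.

*No case.* Since $p\ge2\ge q'$, inequality (6) shows that on $\mathcal X_{\kappa r}$,
$$\|Tv+u_1\|\ge\|Tv+u_1\|_p\ge(\kappa_2-\kappa)r\|v\|_{q'}\ge(\kappa_2-\kappa)r .$$
Thus $\Phi_{\kappa r}(1)\ge4$. Taking $u=0$ gives $\Phi_r(y)\le yL^2(1+\ell^2)+1$. Hence (7) forces $y\ge y_0$.

Comparing $y$ with $3y_0/4$ therefore solves the problem of Lemma 5 in polynomial time, with probability at least $2/3$. ∎
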